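# A sin Θ theorem for the Hellinger integral of order two with log-concave predictors

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang, Yin and Critchley showed that the central subspace of a regression is the only subspace of its dimension $d$ that maximizes the Hellinger integral of order two. Under their assumptions, however, a subspace can nearly attain the maximum and be nearly orthogonal to the central subspace. In this paper, the loss in the Hellinger integral, assumed finite, is shown to control the sine $\Delta$ of the largest angle to the central subspace when the predictor is log-concave. No smoothness or monotonicity of the regression is needed.

If the negative log-density of the predictor has Hessian between $\alpha I$ and $\beta I$, with $\alpha>0$, the loss is at least $(\alpha/\beta)\Gamma\Delta^2$. Here $\Gamma$ is the gain in the optimal value from dimension $d-1$ to dimension $d$. The constant is best possible, and a companion result determines the loss of every subspace within a factor $1+\beta/\alpha$. For a general standardized log-concave predictor, a bounded dependence ratio and candidates of dimension $d$, a small $\Gamma$ is replaced by $\Gamma/\log^2(1/\Gamma)$ if $d=1$ and by $\Gamma^2$ if $d\ge2$, with constants free of the number of predictors. Neither order can be improved. The angle bounds extend to subspaces that are only approximately sufficient.

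**Key Words:** Central Subspace; Hellinger Integral; Log-concavity; Principal Angles; Sufficient Dimension Reduction.

## 1 Introduction

A regression of $Y$ on a $p\times1$ predictor $X$ is far easier to plot and to model when a few linear combinations of $X$ carry all the information about $Y$. A subspace $\mathcal S$ is a dimension reduction subspace if $Y$ and $X$ are independent given the projection of $X$ onto $\mathcal S$. If one such subspace is contained in all the others, it is called the central subspace $\mathcal S_{Y|X}$ (Cook 1998), and we write $d$ for its dimension. Theorem 4 of Wang, Yin and Critchley (hereafter WYC) identifies it through the Hellinger integral of order two, $\mathcal H$: provided $\mathcal S_{Y|X}$ exists and $\mathcal H$ is finite, $\mathcal H(\mathcal S)\le\mathcal H(\mathbb R^p)$, with equality exactly when $\mathcal S\supseteq\mathcal S_{Y|X}$. Since estimates maximize such a criterion only approximately, one also needs to know where its near-maximizers lie.

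Earlier work on this question falls into three groups. The first establishes exact characterizations for related criteria, including *Kullback–Leibler information* (Yin, Li and Cook 2008; Dong, McAlinn, Airoldi and Li 2026), *squared-loss mutual information* (Suzuki and Sugiyama 2013) and *Hellinger correlation* (Hong, Kim and Song 2024). These characterizations do not say how quickly the criterion falls away from its maximum. The second group is quantitative under further structure. It includes *local expansions* for smooth regressions (Härdle, Hall and Ichimura 1993; Ma and Zhu 2013), bounds for *monotone single-index models* (Balabdaoui, Durot and Jankowski 2019), and an exact *Hermite expansion* of the loss for standard normal predictors (Bietti, Bruna and Pillaud-Vivien 2023). The third group uses functional inequalities. *Active subspace* bounds (Constantine, Dow and Wang 2014; Zahm, Constantine, Prieur and Marzouk 2020) control the loss from above by gradients. *Variance inequalities for Gibbs samplers* (Ascolani, Lavenant and Zanella 2024; Kook and Vempala 2026) bound conditional variances from below, after averaging over coordinate blocks or directions.

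In this paper, we replace the equality condition of WYC by an inequality. If $X$ has density $e^{-V}$ with $\alpha I\preceq\nabla^2V\preceq\beta I$ and $\alpha>0$, then every regression with finite $\mathcal H$ and $d\ge1$ satisfies, for all $\mathcal S$,
$$\mathcal H(\mathcal S)\le \mathcal H(\mathbb R^p)-\frac{\alpha}{\beta}\,(\overline H_d-\overline H_{d-1})\,\Delta^2(\mathcal S_{Y|X},\mathcal S). \tag{1.1}$$
Here $\overline H_k$ is the optimal value in dimension $k$, and $\Delta$ is the sine of the largest angle between a vector of $\mathcal S_{Y|X}$ and $\mathcal S$. The difference $\overline H_d-\overline H_{d-1}$ thus plays the part of the eigengap in the sin Θ theorem of Davis and Kahan (1970) and in its variational form (Vu and Lei 2013).

Two special cases are accessible from earlier work. The standard normal case of (1.1), and of Theorem 5 below, can be deduced from the expansion of Bietti et al. (2023). The case $\mathcal S\perp\mathcal S_{Y|X}$ follows from Corollary 3.7 of Ascolani et al. (2024). To our knowledge, the general inequality is new. We also show that linear dependence on the gap fails over the class of all standardized log-concave predictors. For bounded dependence ratios and subspaces of fixed dimension we find the sharp replacement, which is different for one index and for several.

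Section 2 introduces the loss and gives the results under bounded curvature. Section 3 treats general log-concave predictors. The examples of Section 4 establish sharpness and show that the assumptions of WYC alone give no stability. Section 5 contains closing comments, and the proofs are collected in the Appendix.

## 2 The loss in the Hellinger integral

### 2.1 Notation and definition

The response $Y$ may be a vector, discrete or continuous. We write $P_{\mathcal S}$ for the orthogonal projection onto $\mathcal S$, $Q_{\mathcal S}=I-P_{\mathcal S}$ and $x_{\mathcal S}=P_{\mathcal S}x$. Unless stated otherwise, $c$ and $C$ are positive universal constants that may change from line to line.

The finiteness condition of WYC is in force throughout: the law of $(Y,X)$ has a square-integrable density $R(y;x)$, the *dependence ratio*, with respect to the product of its marginals. We regard $r(x):=R(\cdot\,;x)$ as an element of the Hilbert space $\mathbb L=L^2(P_Y)$. Both its norm and the Euclidean norm are written $|\cdot|$. For an $\mathbb L$-valued function $g$, put
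$$\|g\|^2=\mathbb E|g(X)|^2,\qquad g_{\mathcal S}=\mathbb E\{g(X)\mid X_{\mathcal S}\}.$$
The dependence ratio of $(Y,X_{\mathcal S})$ is $r_{\mathcal S}$, so the Hellinger integral is $\mathcal H(\mathcal S)=\|r_{\mathcal S}\|^2$. The *loss* of $\mathcal S$ is
$$D(\mathcal S):=\mathcal H(\mathbb R^p)-\mathcal H(\mathcal S)=\|r-r_{\mathcal S}\|^2=\min_u\|r-u\|^2, \tag{2.1}$$
where $u$ ranges over functions of $x_{\mathcal S}$. It vanishes exactly on the dimension reduction subspaces.

Let $\overline H_k=\sup\{\mathcal H(\mathcal S):\dim\mathcal S=k\}$ and, for $k\ge1$,
$$\Gamma_k:=\mathcal H(\mathbb R^p)-\overline H_{k-1}=\inf\{D(\mathcal U):\dim\mathcal U=k-1\}.$$
In particular, $\Gamma_d=\overline H_d-\overline H_{d-1}$. Finally, let
$$\Delta(\mathcal T,\mathcal S):=\|Q_{\mathcal S}P_{\mathcal T}\|_{\rm op}=\max\{|P_{\mathcal T}v|:v\in\mathcal S^\perp,\ |v|\le1\}.$$
This is zero if and only if $\mathcal T\subseteq\mathcal S$, and is one if $\dim\mathcal S<\dim\mathcal T$. For equal dimensions it is the usual estimation error $\|P_{\mathcal T}-P_{\mathcal S}\|_{\rm op}$.

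### 2.2 Properties

Our first result shows that a weak condition on the predictor already forces polynomial growth of the loss, though with an unspecified constant.

**Proposition 1** *Suppose that $X$ has a density $f$ vanishing outside an open convex set $\Omega$, and that $f^{-a}$ is locally integrable on $\Omega$ for some $a>0$. Then $\mathcal S_{Y|X}$ exists, and there is $c>0$, depending on the law of $(Y,X)$, such that for all $\mathcal S$,*
$$D(\mathcal S)\ge c\,\Delta^{q}(\mathcal S_{Y|X},\mathcal S),\qquad q=\max(2,\,1+1/a).$$
*In particular, $\Gamma_d>0$ if $d\ge1$.*

Existence under convex support is known (Cook 1998). The bound uses integration by parts, as in average derivative estimation (Härdle and Stoker 1989). Example 3 shows that $q$ is optimal for every $a$.

Proposition 1 applies with $q=2$ to every log-concave density, so the question becomes the size of $c$. For the rest of Section 2 we assume that $X$ has density $e^{-V}$, where $V\in C^2(\mathbb R^p)$ and
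$$\alpha I\preceq\nabla^2V\preceq\beta I,\qquad 0<\alpha\le\beta<\infty,\qquad \kappa:=\beta/\alpha. \tag{2.2}$$
This requires neither ellipticity nor the linearity condition.

Call an $\mathbb L$-valued function *regular* if it takes values in a finite-dimensional subspace and is bounded, with bounded continuous first derivatives. Regular functions of $x_{\mathcal S}$ are dense among the square-integrable functions of $x_{\mathcal S}$. For regular $h$, with coordinates $h_j$ in an orthonormal basis, put
$$\mathcal E_{\mathcal S}(h)=\sum_j\mathbb E|Q_{\mathcal S}\nabla h_j(X)|^2 .$$
The next result, an inequality of Cramér–Rao type, is the reason why $r$ need not be smooth.

**Proposition 2** *Assume (2.2). Let $u$ be a regular function of $x_{\mathcal S}$, let $\mathcal T$ be any subspace, and let $h=u_{\mathcal T}$. Then $h$ is regular, $\mathcal E_{\mathcal S}(h)\le\beta\|u-h\|^2$, and every unit vector $v\in\mathcal S^\perp$ satisfies*
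$$\|\partial_vh\|^2\le(\beta-\alpha|P_{\mathcal T}v|^2)\,\|u-h\|^2 .$$

### 2.3 Links with the central subspace

We can now state the main result.

**Theorem 3** *Under (2.2), we have:*

1. *For every subspace $\mathcal T$ of dimension $k\ge1$ and every subspace $\mathcal S$,*
$$\Delta(\mathcal T,\mathcal S)\sqrt{\Gamma_k}\le\sqrt\kappa\left\{\sqrt{D(\mathcal S)}+\sqrt{D(\mathcal T)}\right\}.$$
2. *If $d\ge1$, then $\overline H_d>\overline H_{d-1}$ and (1.1) holds for every subspace $\mathcal S$.*
3. *For each $\kappa\ge1$, the constants in parts 1 and 2 are best possible.*

Under (2.2), part 2 contains all three assertions of Theorem 4 of WYC. Part 1 goes further, since it does not require any proper subspace to be sufficient. It remains informative when $d=p$, as happens when every direction has some small effect on the response.

**Corollary 4** *Under (2.2):*

1. *If $d\ge1$, the largest $c$ such that $D(\mathcal S)\ge c\,\Delta^2(\mathcal S_{Y|X},\mathcal S)$ for all $\mathcal S$ lies in $[\Gamma_d/\kappa,\ \Gamma_d]$.*
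2. *If $d\ge1$ and a fitted dependence ratio $\hat r$ depends on $x$ only through $x_{\hat{\mathcal S}}$, then $\Delta^2(\mathcal S_{Y|X},\hat{\mathcal S})\le\kappa\|\hat r-r\|^2/\Gamma_d$.*
3. *If $\mathcal S$ and $\mathcal T$ have dimension $k\ge1$ and losses at most $\varepsilon$, then $\Gamma_k\|P_{\mathcal S}-P_{\mathcal T}\|_{\rm op}^2\le4\kappa\varepsilon$.*

The loss may grow faster than quadratically, and we next determine its order at every subspace. Let the columns of $\eta$ be an orthonormal basis of $\mathcal S_{Y|X}$, and define
$$K(\mathcal S)=\inf\left\{\|r-h\|^2+\beta^{-1}\mathcal E_{\mathcal S}(h):\ h\text{ a regular function of }\eta^Tx\right\}.$$
Apart from $\beta$, this depends only on the law of $(Y,\eta^TX)$ and on the $d\times d$ matrix $\eta^TQ_{\mathcal S}\eta$. The conditional law of the remaining predictors does not enter.

**Theorem 5** *Assume (2.2) and $d\ge1$. For every subspace $\mathcal S$,*
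$$K(\mathcal S)\le D(\mathcal S)\le(1+\kappa)K(\mathcal S),$$
*and both constants are best possible for each $\kappa\ge1$. Consequently, if $\eta^TQ_{\mathcal S'}\eta\preceq t\,\eta^TQ_{\mathcal S}\eta$ with $t\ge1$, then $D(\mathcal S')\le(1+\kappa)\,t\,D(\mathcal S)$.*

The upper bound is the active subspace argument of Constantine et al. (2014) and Zahm et al. (2020), applied to an approximation of $r$. The lower bound is its converse. In the language of approximation theory, $K$ is a squared $K$-functional and the lower bound is a strong converse inequality (Ditzian and Ivanov 1993).

## 3 General log-concave predictors

Condition (2.2) excludes uniform and exponential predictors. We now allow any log-concave density. Since the central subspace and $\mathcal H$ are affinely equivariant, we take $X$ to be *standardized*, with mean zero and covariance $I$. Log-concave densities are taken to be positive on an open convex set and zero elsewhere.

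### 3.1 When there is one index ...

We first need to know that a function of one variable can be close to a function of other variables only if it is nearly constant. The following is a weak Poincaré inequality in the sense of Röckner and Wang (2001).

**Proposition 6** *Let $(Z,W)\in\mathbb R\times\mathbb R^l$, $l\ge0$, have a log-concave density $f$. Put $\sigma^2=\operatorname{Var}Z$ and $N=\int\sup_zf(z,w)\,dw$. If $g$ and $u$ take values in the unit ball of $\mathbb L$, then for all $\Lambda>0$,*
$$\mathbb E|g(Z)-\mathbb Eg(Z)|^2\le C\Lambda^2\,\mathbb E|g(Z)-u(W)|^2+Ce^{-\Lambda/(\sigma N)} .$$

### 3.2 When there are several indices ...

With several indices, we apply Proposition 6 conditionally on all but one of them. The product $\sigma N$ then becomes random, and we need its tail.

**Proposition 7** *Let $X\in\mathbb R^m$ be standardized with log-concave density $f$. Let $\gamma$ and $v$ be unit vectors orthogonal to a subspace $\mathcal U$. Put*
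$$\ell(x)=\frac{\int f(x+tv)\,dt}{\sup_tf(x+tv)},\qquad \sigma^2=\operatorname{Var}(\gamma^TX\mid X_{\mathcal U}),\qquad \Theta=\sigma\,\mathbb E\{1/\ell(X)\mid X_{\mathcal U}\}.$$
*Then $\mathbb E\{1/\ell(X)\}\le Cm$, and $\mathbb P(\Theta>s)\le Cm^4/s^2$ for all $s>0$.*

### 3.3 The resulting bounds

Suppose that $\Gamma_k>0$, and let $B\ge\Gamma_k$ be any number with
$$\mathbb E\big(|r(X)|-\sqrt B\big)_+^2\le\Gamma_k/4. \tag{3.1}$$
Such a $B$ exists because $\mathcal H(\mathbb R^p)$ is finite. Any upper bound on $R$ will do, since $|r(x)|^2\le\sup_yR(y;x)$. For a categorical or sliced response, one may take the reciprocal of the smallest class probability.

**Theorem 8** *Let $X$ be standardized and log-concave. Let $\mathcal T$ have dimension $k\ge1$, let $\mathcal S$ be any subspace, and put $m=\dim(\mathcal S+\mathcal T)$. If $\Gamma_k>0$ and $B\ge\Gamma_k$ satisfies (3.1), then*
$$D(\mathcal S)+D(\mathcal T)\ \ge\ c\,\Delta^2(\mathcal T,\mathcal S)\times\begin{cases}\dfrac{\Gamma_1}{m^2\log^2(eB/\Gamma_1)},&k=1,\\[3mm] \dfrac{\Gamma_k^2}{m^4B},&k\ge2.\end{cases}$$
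*For each fixed $k$, the order in $\Gamma_k$ and $\Delta$ is best possible, even when $\mathcal T=\mathcal S_{Y|X}$, $m=k+1$ and $Y$ is binary with $B=2$.*

Taking $\mathcal T=\mathcal S_{Y|X}$ and $\dim\mathcal S=d$ gives $D(\mathcal T)=0$ and $m\le2d$. The bound then does not involve $p$.

## 4 Evaluation

This section proves the sharpness assertions. Several examples use $Y\in\{-1,1\}$ with $\mathbb E(Y|X)=g(X)$ and $\mathbb Eg(X)=0$. In that case $R(y;x)=1+yg(x)$, so that $D(\mathcal S)=\|g-g_{\mathcal S}\|^2$ and we may take $B=2$.

### 4.1 Example 1: Uniqueness without stability

Let $X_1$ be uniform on $\{0,1\}$, let $X_2$ be an independent standard normal variable, and let $Y=\operatorname{sign}X_2$. The second axis is sufficient, while $X_1$ is independent of $Y$.

Let $\mathcal S_\theta$ be spanned by $(1,\theta)^T$, with $\theta\ne0$. Given $X_1+\theta X_2=t\in(0,1)$, the variable $X_2$ takes each of the values $t/\theta$ and $(t-1)/\theta$ with positive probability. Their signs differ, so $\mathcal S_\theta$ is not sufficient. Hence the central subspace exists and is the second axis, and the assumptions of WYC hold.

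However, rounding $X_1+\theta X_2$ recovers $X_1$, and so $X_2$, whenever $|\theta X_2|<1/2$. As $\theta\to0$,
$$D(\mathcal S_\theta)\le4\,\mathbb P(|\theta X_2|\ge1/2)\to0,\qquad\Delta(\mathcal S_{Y|X},\mathcal S_\theta)\to1.$$
Some further condition is therefore needed for stability. The example also shows that $\mathcal H$ need not be continuous, contrary to a remark in WYC. This is why we defined $\overline H_k$ as a supremum.

### 4.2 Example 2: The constants in Theorems 3 and 5

Let $X\sim N\{0,\operatorname{diag}(\kappa,1)\}$, so that $\alpha=1/\kappa$ and $\beta=1$. Let $Y=\rho X_1/\sqrt\kappa+\sqrt{1-\rho^2}\,\epsilon$, where $0<\rho<1$ and $\epsilon$ is an independent standard normal variable. Let $\mathcal S$ be spanned by $(\cos\theta,\sin\theta)^T$, $0<\theta\le\pi/2$, so that $\Delta=\sin\theta$. The squared correlation of this projection with $X_1$ is $\tau=\kappa\cos^2\theta/(\kappa\cos^2\theta+\sin^2\theta)$.

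Mehler's formula gives $R(y;x)=\sum_j\rho^j\mathrm{He}_j(y)\mathrm{He}_j(x_1/\sqrt\kappa)$, with orthonormal Hermite polynomials. Computing coefficient by coefficient,
$$\Gamma_1=\sum_{j\ge1}\rho^{2j},\qquad D(\mathcal S)=\sum_{j\ge1}\rho^{2j}(1-\tau^j),\qquad K(\mathcal S)=\sum_{j\ge1}\rho^{2j}\frac{j\sin^2\theta}{\kappa+j\sin^2\theta}.$$
Hence, as $\rho\to0$,
$$\frac{D(\mathcal S)}{\Gamma_1\Delta^2}\to\frac1{\kappa\cos^2\theta+\sin^2\theta},\qquad\frac{D(\mathcal S)}{K(\mathcal S)}\to\frac{\kappa+\sin^2\theta}{\kappa\cos^2\theta+\sin^2\theta}.$$
As $\theta\to0$, these limits tend to $1/\kappa$ and $1$. At $\theta=\pi/2$ the second equals $1+\kappa$.

### 4.3 Example 3: The exponent in Proposition 1

For fixed $\rho$, Example 2 has $D(\mathcal S)=O(\theta^2)$, which excludes exponents below two.

Now let $f(x)\propto|x_1|^b$ on $(-1,1)^2$, with $0<b<1/a$, and let $Y=\operatorname{sign}X_1$. Then $f^{-a}$ is integrable. For $\mathcal S_\theta$ as in Example 1 and $0<\theta<1$, the function $\operatorname{sign}(x_1+\theta x_2)$ gives
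$$D(\mathcal S_\theta)\le4\,\mathbb P(|X_1|\le\theta)=4\theta^{1+b},\qquad\Delta\asymp\theta .$$
Letting $b\uparrow1/a$ excludes exponents below $1+1/a$.

### 4.4 Example 4: The logarithm for one index

For large $L$, let $(Z,W)$ have density proportional to $e^z$ on $\{0<z<L,\ |w|<z/L\}$. This is log-concave. The coordinates are uncorrelated, with variances tending to $1$ and $1/3$. Let $X$ be the standardized vector.

Take $g=\phi(Z)$, where $\phi$ is a fixed nonzero 1-Lipschitz function supported in $[1,2]$, with $\int\phi(z)ze^z\,dz=0$. Then $d=1$ and
$$\Gamma_1=\mathbb E\phi^2(Z)\asymp\mathbb P(Z\le3)\asymp e^{-L}/L .$$
Let $\mathcal S$ correspond to $Z+\theta W$, with $0<\theta\le1$, so that $\Delta\asymp\theta$. The difference $\phi(Z)-\phi(Z+\theta W)$ vanishes unless $Z\le3$, in which case $|W|\le3/L$. Therefore
$$D(\mathcal S)\le9\theta^2L^{-2}\,\mathbb P(Z\le3)\le C\Delta^2\,\Gamma_1/\log^2(1/\Gamma_1).$$

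### 4.5 Example 5: The square for several indices

Fix $d\ge2$; constants in this example may depend on $d$. Let $(Z_2,W)$ be uniform on the triangle $\{|w|<z_2<1\}$. Independently, let $Z_1,Z_3,\ldots,Z_d$ be independent and uniform on $(-1,1)$. Let $X$ be $(Z_1,\ldots,Z_d,W)$ after standardization, which acts coordinatewise. For $0<\varepsilon<1$, take
$$g=\varepsilon^{-1}Z_1Z_2\cdots Z_d\,I(Z_2<\varepsilon).$$

We claim that $\Gamma_d\asymp\varepsilon^2$. Clearly $\Gamma_d\le\mathbb Eg^2\le\varepsilon^2$. If $\dim\mathcal U=d-1$, then $\mathcal U^\perp$ has dimension two, so $g_{\mathcal U}$ is constant along some direction in the span of the first $d$ axes. Condition on $\{\varepsilon/2<Z_2<\varepsilon,\ |W|<\varepsilon/2\}$, which has probability $\varepsilon^2/2$, and divide $Z_2$ and $W$ by $\varepsilon$. The law becomes uniform on a fixed box, $g$ becomes $z_1\cdots z_d$, and $g_{\mathcal U}$ remains constant along some direction in that span.

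The partial derivatives of $z_1\cdots z_d$ are linearly independent. The central subspace of the corresponding binary regression on the fixed box is therefore the span of the first $d$ axes. Proposition 1, with $\Delta=1$, bounds the conditional mean square of $g-g_{\mathcal U}$ below by a positive constant. This proves the claim, and shows that the original regression has structural dimension $d$.

Let $\mathcal S$ correspond to $(Z_1+\theta W,Z_2,\ldots,Z_d)$, with $0<\theta\le1$, so that $\Delta\asymp\theta$. Replacing $Z_1$ by $Z_1+\theta W$ in $g$ gives
$$D(\mathcal S)\le\theta^2\,\mathbb E\{W^2I(Z_2<\varepsilon)\}\le\theta^2\varepsilon^4\le C\Delta^2\Gamma_d^2 .$$

## 5 Discussion

For log-concave predictors, the Hellinger integral controls the distance to the central subspace as well as identifying it. Under (2.2), the best quadratic stability constant of each regression is, within a factor $\kappa$, the gap $\overline H_d-\overline H_{d-1}$ that also separates dimension $d$ from dimension $d-1$. Without curvature bounds, the information can be concentrated where the predictor distribution is thin. Theorem 8 gives the sharp order, in the gap, of the resulting cost.

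The proofs of part 1 of Theorem 3 and of the inequality in Theorem 8 use only that $r$ is a square-integrable function with values in a Hilbert space. Two extensions follow. First, suppose that the ratio of the density of $X$ to a density satisfying (2.2) lies in $[b_1,b_2]\subset(0,\infty)$. The minimum formula in (2.1) then gives parts 1 and 2 of Theorem 3 with $\kappa b_2/b_1$ in place of $\kappa$. Second, $R$ may be replaced by $\sqrt R$, with $B=1$ and the gap computed from $\sqrt R$. Since $\|\sqrt r-\sqrt{r_{\mathcal S}}\|^2$ is at most the conditional mutual information $I(Y;X\mid X_{\mathcal S})$, this yields corresponding bounds for the Kullback–Leibler criterion.

Our results concern the population criterion; they do not analyze the nearest-neighbor algorithm of WYC. We also make no claim that the powers of $m$ in Theorem 8 are optimal.

## 6 Appendix: Additional materials

### 6.1 Preliminaries

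We use the following published facts. The variance inequalities extend to $\mathbb L$-valued functions by summing over coordinates.

- **(F1)** Marginals of log-concave functions are log-concave (Prékopa 1973).
- **(F2)** A density $e^{-V}$ with $\nabla^2V\succeq\alpha I$ satisfies $\operatorname{Var}h\le\alpha^{-1}\mathbb E|\nabla h|^2$ (Brascamp and Lieb 1976).
- **(F3)** A real log-concave variable $Z$ satisfies $\operatorname{Var}h(Z)\le C\operatorname{Var}(Z)\,\mathbb Eh'(Z)^2$ for Lipschitz $h$ (Bobkov 1999).
- **(F4)** If this $Z$ is standardized, the supremum of its density lies in $[1/8,1]$, $\mathbb P(Z\ge0)\ge1/e$, and $\mathbb P(|Z|>t)\le e^{1-t}$. A standardized log-concave density $f$ on $\mathbb R^m$ satisfies $f(x)\ge e^{-Cm}\sup f$ for $|x|\le1/9$ (Lovász and Vempala 2007, Section 5).

For such an $f$, put $M=\sup f$. For $x\ne0$, integrate $f\{(x+y)/2\}\ge\{f(x)/M\}^{1/2}f(y)$ over $\{y:y^Tx\ge0\}$. By (F4), this gives $2^me^{1-|x|/2}\ge\{f(x)/M\}^{1/2}/e$. Hence, for a universal $C_0$,
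$$f(x)\ge Me^{-C_0m}\quad(|x|\le1/9),\qquad f(x)\le Me^{C_0m-|x|}\quad(x\in\mathbb R^m). \tag{6.1}$$

Theorems 3 and 8 share one construction. Their inequalities are trivial if $\Delta=\Delta(\mathcal T,\mathcal S)$ is zero. Otherwise, let $\gamma\in\mathcal T$ be a unit eigenvector of $P_{\mathcal T}Q_{\mathcal S}P_{\mathcal T}$ with eigenvalue $\Delta^2$. Put $v=Q_{\mathcal S}\gamma/\Delta$ and $\mathcal U=\mathcal T\cap\gamma^\perp$. Then
$$|v|=1,\qquad v\in\mathcal S^\perp\cap(\mathcal S+\mathcal T),\qquad P_{\mathcal T}v=\Delta\gamma,\qquad v\perp\mathcal U,\qquad D(\mathcal U)\ge\Gamma_k. \tag{6.2}$$

### 6.2 Justifications for Section 2

**Proposition 1**

For a Borel set $A$, let $g_A(x)=\mathbb P(Y\in A\mid X=x)$ and $u_A(x)=\mathbb P(Y\in A\mid X_{\mathcal S}=x_{\mathcal S})$, both with values in $[0,1]$. These are the inner products of $r$ and $r_{\mathcal S}$ with the indicator of $A$. Since $q\ge2$,
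$$\mathbb E|g_A-u_A|^q\le\mathbb E|g_A-u_A|^2\le D(\mathcal S).$$

Let $\mathcal T$ be spanned by the vectors $b(A,\phi)=\int g_A\nabla\phi\,dx$, where $\phi\in C_c^\infty(\Omega)$. They are well defined because $f>0$ almost everywhere on $\Omega$. The distributional derivatives of each $g_A$ along $\mathcal T^\perp$ vanish on $\Omega$. Its mollification at scale $\varepsilon$ is therefore a function of $x_{\mathcal T}$ on the convex set of points at distance more than $\varepsilon$ from the complement of $\Omega$. Letting $\varepsilon\to0$ shows that $g_A$ is almost everywhere a function of $x_{\mathcal T}$. Thus $\mathcal T$ is a dimension reduction subspace.

For a unit vector $v\in\mathcal S^\perp$ we have $\int u_A\,\partial_v\phi\,dx=0$. By Hölder's inequality,
$$|v^Tb(A,\phi)|=\Big|\int(g_A-u_A)\,\partial_v\phi\,dx\Big|\le\sup|\nabla\phi|\,\Big(\int_{\operatorname{supp}\phi}f^{-1/(q-1)}\Big)^{1-1/q}D(\mathcal S)^{1/q}.$$
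The last integral is finite because $1/(q-1)\le a$. Apply this to finitely many vectors $b(A,\phi)$ forming a basis of $\mathcal T$, and maximize over $v$. We obtain $D(\mathcal S)\ge c\,\Delta^q(\mathcal T,\mathcal S)$, with $c$ independent of $\mathcal S$. In particular, every dimension reduction subspace contains $\mathcal T$, so $\mathcal T=\mathcal S_{Y|X}$. Subspaces of dimension $d-1$ have $\Delta=1$, whence $\Gamma_d\ge c$. ∎

**Proposition 2**

Define $V_{\mathcal T}$ by the first equation below, and note the second:
$$e^{-V_{\mathcal T}(x)}=\int_{\mathcal T^\perp}e^{-V(x+w)}\,dw,\qquad h(x)e^{-V_{\mathcal T}(x)}=\int_{\mathcal T^\perp}u(x+w)e^{-V(x+w)}\,dw.$$
Both $V_{\mathcal T}$ and $h$ depend only on $x_{\mathcal T}$. We may differentiate under the integrals, since $e^{-V}$ has Gaussian decay, $\nabla V$ has linear growth and $\nabla^2V$ is bounded. For any unit vector $v$,
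$$\partial_vh=\mathbb E(\partial_vu\mid X_{\mathcal T})-\operatorname{Cov}(u,\partial_vV\mid X_{\mathcal T}),$$
$$\partial_v^2V_{\mathcal T}=\mathbb E(\partial_v^2V\mid X_{\mathcal T})-\operatorname{Var}(\partial_vV\mid X_{\mathcal T}).$$
The function $V-\alpha|x_{\mathcal T}|^2/2$ is convex, so by (F1),
$$\partial_v^2V_{\mathcal T}\ge\alpha|P_{\mathcal T}v|^2. \tag{6.3}$$
Hence $\operatorname{Var}(\partial_vV\mid X_{\mathcal T})\le\beta-\alpha|P_{\mathcal T}v|^2$, and in particular $h$ is regular.

If $v\in\mathcal S^\perp$, then $\partial_vu=0$. The Cauchy–Schwarz inequality gives, for each coordinate and at every point,
$$(\partial_vh_j)^2\le(\beta-\alpha|P_{\mathcal T}v|^2)\operatorname{Var}(u_j\mid X_{\mathcal T}).$$
Maximizing over unit $v\in\mathcal S^\perp$ also gives $|Q_{\mathcal S}\nabla h_j|^2\le\beta\operatorname{Var}(u_j\mid X_{\mathcal T})$. Summing over $j$ and taking expectations proves both bounds. ∎

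**Theorem 3**

Take $\gamma,v,\mathcal U$ as in (6.2). Let $u$ be a regular function of $x_{\mathcal S}$ and let $h=u_{\mathcal T}$. Since $h$ depends only on $x_{\mathcal T}$, we have $\partial_vh=\Delta\,\partial_\gamma h$. By (6.3), (F2) applies to the conditional law of $\gamma^TX$ given $X_{\mathcal U}$. With Proposition 2, this gives
$$\|h-h_{\mathcal U}\|\le\alpha^{-1/2}\|\partial_\gamma h\|\le\tau\|u-h\|,\qquad \tau:=(\kappa/\Delta^2-1)^{1/2}.$$

Put $\delta=\sqrt{D(\mathcal T)}$, $a_1=\|r_{\mathcal T}-h\|$ and $a_2=\|(r-r_{\mathcal T})-(u-h)\|$. The function in $a_1$ depends only on $X_{\mathcal T}$, while that in $a_2$ has conditional mean zero given $X_{\mathcal T}$. Therefore $a_1^2+a_2^2=\|r-u\|^2$. Also $\|u-h\|\le a_2+\delta$. It follows that
$$\Gamma_k\le\|r-h_{\mathcal U}\|^2=\delta^2+\|r_{\mathcal T}-h_{\mathcal U}\|^2\le\delta^2+(\tau\delta+a_1+\tau a_2)^2 .$$
The triangle inequality in $\mathbb R^2$, followed by the Cauchy–Schwarz inequality, yields
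$$\sqrt{\Gamma_k}\le\sqrt{1+\tau^2}\,\delta+a_1+\tau a_2\le\sqrt{1+\tau^2}\,(\delta+\|r-u\|).$$
Now $1+\tau^2=\kappa/\Delta^2$, and the infimum of $\|r-u\|$ over regular $u$ is $\sqrt{D(\mathcal S)}$. This proves part 1. Part 2 follows by taking $\mathcal T=\mathcal S_{Y|X}$ and using Proposition 1. Part 3 is Example 2. ∎

**Corollary 4**

The upper bound in part 1 holds because subspaces of dimension $d-1$ have $\Delta=1$. The other assertions follow from Theorem 3 and (2.1). ∎

**Theorem 5**

Let $\mathcal T=\mathcal S_{Y|X}$, so that $r=r_{\mathcal T}$. For a regular function $u$ of $x_{\mathcal S}$ and $h=u_{\mathcal T}$, Proposition 2 gives
$$\|r-u\|^2=\|r-h\|^2+\|u-h\|^2\ge\|r-h\|^2+\beta^{-1}\mathcal E_{\mathcal S}(h)\ge K(\mathcal S).$$
Hence $D(\mathcal S)\ge K(\mathcal S)$. Conversely, for any regular $h$, applying (F2) conditionally on $X_{\mathcal S}$ gives
$$\sqrt{D(\mathcal S)}\le\|r-h_{\mathcal S}\|\le\|r-h\|+\{\mathcal E_{\mathcal S}(h)/\alpha\}^{1/2}\le\sqrt{1+\kappa}\,\{\|r-h\|^2+\mathcal E_{\mathcal S}(h)/\beta\}^{1/2}.$$
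This proves the upper bound, and Example 2 proves sharpness. Finally, the assumed matrix inequality implies $\mathcal E_{\mathcal S'}(h)\le t\,\mathcal E_{\mathcal S}(h)$ for regular functions of $\eta^Tx$. Thus $K(\mathcal S')\le tK(\mathcal S)$, which gives the last assertion. ∎

### 6.3 Justifications for Section 3

**Proposition 6**

The product $\sigma N$ is unchanged by standardizing $Z$, so we do this. Let $\varphi$ and $F$ be the density and distribution function of $Z$. By (F4), $\varphi\le1$ and $N\ge\sup\varphi\ge1/8$. Put $L=\Lambda/N$. The result is trivial if $L<1$, so assume $L\ge1$, and hence $\Lambda\ge1/8$.

*Step 1: a change of variable.* Let $G(\xi)=1/(1+e^{-\xi})$ and $\psi=F^{-1}\circ G$. Then $\Xi=\psi^{-1}(Z)$ has the logistic law. The function $J=\varphi\circ F^{-1}$ is positive and concave on $(0,1)$, because its derivative $(\log\varphi)'\circ F^{-1}$ is nonincreasing. Consequently $J(s)/s$ is nonincreasing, $J(s)/(1-s)$ is nondecreasing, and $J(s)\ge\min(s,1-s)/8$.

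The functions $\log G$, $\log(1-G)$ and $\log\{G(1-G)\}$ are 1-Lipschitz, and $\psi'=G(1-G)/(\varphi\circ\psi)$. The median $\psi(0)$ lies in $[-2,2]$ by Chebyshev's inequality. Therefore
$$\log(\varphi\circ\psi)\text{ is 1-Lipschitz},\qquad\log\psi'\text{ is 2-Lipschitz},\qquad\psi'\le8,\qquad|\psi(\xi)|\le2+8|\xi|. \tag{6.4}$$

*Step 2: overlap of nearby sections.* Let
$$\omega(a,b)=\int\min\{f(a,w),f(b,w)\}\,dw.$$
This is log-concave by (F1), and $\omega(a,b)\le\omega(a,a)=\varphi(a)$. The upper level sets of $f(\cdot,w)$ are intervals, and intersecting an interval with its translate by $t>0$ shortens it by at most $t$. Integrating over levels and over $w$ gives $\int\omega(z,z+t)\,dz\ge1-tN$. Take $t_0=1/(2N)$. As $\mathbb P(|Z|>2)\le1/4$, there is $z_0\in[-2,2]$ with $\omega(z_0,z_0+t_0)\ge1/16$.

Put $\varepsilon=10^{-4}/\Lambda$. Fix $|\xi|\le L+1$, and let $a=\psi(\xi)$, $b=\psi(\xi+2\varepsilon)$ and $\lambda=(b-a)/t_0$. By (6.4), $b-a\le3\varepsilon\psi'(\xi)$, so that
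$$\lambda\le6\cdot10^{-4}\,\psi'(\xi)/L<1/2,\qquad|a-z_0|\le20L.$$
Define $z_1$ by $(a,b)=(1-\lambda)(z_1,z_1)+\lambda(z_0,z_0+t_0)$. Then
$$|z_1-a|\le2\lambda|a-z_0|\le0.024\,\psi'(\xi)<e^{-2}\psi'(\xi)\le|\psi(\xi\pm1)-\psi(\xi)|.$$
Thus $z_1=\psi(\xi')$ for some $|\xi'-\xi|\le1$. Log-concavity of $\omega$ and (6.4) now give
$$\omega(a,b)\ge\varphi(z_1)^{1-\lambda}16^{-\lambda}\ge\frac{\varphi(z_1)}4\ge\frac{\varphi(z)}{4e^2}\ge\frac{\varphi(z)}{30}\qquad(a\le z\le b). \tag{6.5}$$

*Step 3: a Lipschitz approximation.* Let $\delta^2(z)=\mathbb E\{|g(z)-u(W)|^2\mid Z=z\}$. Let $\mu$ be the mean of $u$ under the density $\min\{f(a,\cdot),f(b,\cdot)\}/\omega(a,b)$. For $z\in[a,b]$ we have $f(z,w)\ge\min\{f(a,w),f(b,w)\}$, so Jensen's inequality gives
$$\varphi(z)\delta^2(z)\ge\omega(a,b)\,|g(z)-\mu|^2.$$
By (6.5), $|g(z)-\mu|^2\le30\,\delta^2(z)$ on $[a,b]$.

For each integer $j$ with $|(j-1)\varepsilon|\le L+1$, let $\mu_j$ be the vector obtained in this way from $\xi=(j-1)\varepsilon$. On $[-L,L]$, let $h$ be the linear interpolant of the values $\mu_j$ at the points $j\varepsilon$. Extend $h$ continuously by constants, so that $|h|\le1$ everywhere.

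At each point of $[j\varepsilon,(j+1)\varepsilon]\cap[-L,L]$, both $\mu_j$ and $\mu_{j+1}$ lie within $\sqrt{30}\,\delta\circ\psi$ of $g\circ\psi$. Hence, almost everywhere on $[-L,L]$,
$$|g\circ\psi-h|^2\le30\,\delta^2\circ\psi,\qquad|h'|^2\le120\,\varepsilon^{-2}\,\delta^2\circ\psi .$$
Using (F3) for $\Xi$, and $\mathbb P(|\Xi|>L)\le2e^{-L}$, we obtain
$$\begin{aligned}\mathbb E|g(Z)-\mathbb Eg(Z)|^2&\le2\,\mathbb E|g(Z)-h(\Xi)|^2+2\,\mathbb E|h(\Xi)-\mathbb Eh(\Xi)|^2\\&\le(60+C\varepsilon^{-2})\,\mathbb E\delta^2(Z)+16e^{-L}.\end{aligned}$$
Since $\Lambda\ge1/8$, this is the assertion. ∎

**Proposition 7**

For $x\in v^\perp$, let $f^*(x)=\sup_tf(x+tv)$ and $\bar f(x)=\int f(x+tv)\,dt$. The function $f^*$ is log-concave with supremum $M$, and $\bar f=\ell f^*$ is the density of the projection of $X$ onto $v^\perp$. Integrals below are over $v^\perp$.

*Step 1: dilation.* Let $0<\lambda\le1/(2m)$ and $|t'|\le1/9$. By log-concavity and (6.1),
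$$f\{(1-\lambda)(x+tv)+\lambda t'v\}\ge e^{-C_0m\lambda}f(x+tv).$$
Take $t'=0$, or integrate over $t'$, and then maximize over $t$. With $c_1=(2/9)e^{-C_0/2}$, this gives
$$f^*\{(1-\lambda)x\}\ge e^{-C_0m\lambda}f^*(x),\qquad\bar f\{(1-\lambda)x\}\ge c_1\lambda f^*(x). \tag{6.6}$$
Integrating the second inequality at $\lambda=1/(2m)$ yields $\mathbb E(1/\ell)=\int f^*\le Cm$.

*Step 2: small values of $\ell$.* Put $a=1-1/(2m)$ and $\Phi=M(f^*/M)^a$. Integrate $f^*\{ax+(1-a)x_0\}\ge f^*(x)^af^*(x_0)^{1-a}$ over $x$, and let $f^*(x_0)\to M$. Since $a^{-(m-1)}\le2$, we obtain $\int\Phi\le2\int f^*\le Cm$.

By the first inequality in (6.6), the function
$$\Phi(x)-e^{-C_0m\lambda}\,\Phi\{x/(1-\lambda)\}$$
is nonnegative. Its integral is $\{1-e^{-C_0m\lambda}(1-\lambda)^{m-1}\}\int\Phi\le Cm^2\lambda$. Where $\ell(x)<c_1\lambda/4$, the second inequality in (6.6) gives $f^*\{x/(1-\lambda)\}\le f^*(x)/4$. As $a\ge1/2$, the displayed function is at least $\Phi(x)/2$ there. Hence
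$$\int_{\{\ell<s\}}\Phi\le Cm^2s \tag{6.7}$$
for $s\le c_1/(8m)$. For larger $s$, (6.7) follows from $\int\Phi\le Cm$.

*Step 3: large values of $\sigma$.* Standardize the conditional law of $X$ given $X_{\mathcal U}=z$, and apply the first bound in (6.1). This gives two points of $z+\mathcal U^\perp$ whose $\gamma$-coordinates differ by $2\sigma(z)/9$, and at which $f$ is at least $e^{-C_0m}$ times its supremum on $z+\mathcal U^\perp$. One of them has norm at least $\sigma(z)/9$. Since $v\perp\mathcal U$, the second bound in (6.1) implies
$$f^*(x)\le Me^{2C_0m-\sigma(x_{\mathcal U})/9}.$$
Therefore $f^*=\Phi\,(f^*/M)^{1/(2m)}\le\Phi\,e^{C_0-\sigma/(18m)}$.

Splitting according to $jm\le\sigma<(j+1)m$ and using (6.7),
$$\mathbb P(\sigma/\ell>s)=\int_{\{\ell<\sigma/s\}}\ell f^*\le\sum_{j\ge0}\frac{(j+1)m}s\,e^{C_0-j/18}\,Cm^2\,\frac{(j+1)m}s\le\frac{Cm^4}{s^2}.$$
It follows that $\mathbb E(\sigma/\ell-s)_+\le Cm^4/s$. As $\Theta=\mathbb E(\sigma/\ell\mid X_{\mathcal U})$, Jensen's inequality gives $\mathbb P(\Theta>2s)\le\mathbb E(\Theta-s)_+/s\le Cm^4/s^2$. ∎

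**Theorem 8**

Take $\gamma,v,\mathcal U$ as in (6.2). Let $\Pi$ be the nearest-point projection of $\mathbb L$ onto its ball of radius $\sqrt B$, and put $g=\Pi(r_{\mathcal T})$ and $u=\Pi(r_{\mathcal S})$. Since $\Pi$ is 1-Lipschitz,
$$\|g-u\|^2\le2\{D(\mathcal S)+D(\mathcal T)\}.$$
By (3.1), $\|r-\Pi(r)\|\le\sqrt{\Gamma_k}/2$. Hence
$$\sqrt{\Gamma_k}\le\|r-g_{\mathcal U}\|\le\tfrac12\sqrt{\Gamma_k}+\sqrt{D(\mathcal T)}+\|g-g_{\mathcal U}\|,$$
so that $\Gamma_k\le8D(\mathcal T)+8\|g-g_{\mathcal U}\|^2$.

Both $g$ and $u$ depend only on $X_{\mathcal S+\mathcal T}$, which is standardized and log-concave in dimension $m$. Let $f$ be its density, $f_{\mathcal U}$ the density of $X_{\mathcal U}$, and $\Theta$ the corresponding variable of Proposition 7. Write
$$X_{\mathcal S+\mathcal T}=X_{\mathcal U}+W+(v^TX)v,\qquad Z=\gamma^TX=\gamma^TW+\Delta\,v^TX,$$
where $W$ is orthogonal to $\mathcal U$ and to $v$.

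Given $X_{\mathcal U}=z$, the function $g$ depends only on $Z$. The function $u$ depends only on $W$, because $v\perp\mathcal S$. The conditional density of $(Z,W)$ at $(\gamma^Tw+\Delta s,\,w)$ is $f(z+w+sv)/\{\Delta f_{\mathcal U}(z)\}$. It is log-concave, and its product $\sigma N$ equals $\Theta/\Delta$.

Apply Proposition 6 to $g/\sqrt B$ and $u/\sqrt B$, with $\Lambda=t/\Delta$, and average over $z$. This gives
$$\|g-g_{\mathcal U}\|^2\le C(t/\Delta)^2\|g-u\|^2+CB\,\mathbb Ee^{-t/\Theta}.$$
Thus, for every $t\ge1$,
$$\Gamma_k\le C(t/\Delta)^2\{D(\mathcal S)+D(\mathcal T)\}+CB\,\mathbb Ee^{-t/\Theta}. \tag{6.8}$$

If $k=1$, then $\mathcal U=\{0\}$ and $\Theta=\mathbb E(1/\ell)\le Cm$. In this case take $t=C'm\log(eB/\Gamma_1)$. If $k\ge2$, Proposition 7 gives
$$\mathbb Ee^{-t/\Theta}=\int_0^\infty e^{-s}\,\mathbb P(\Theta>t/s)\,ds\le Cm^4/t^2,$$
and we take $t^2=C'm^4B/\Gamma_k$. For a sufficiently large universal $C'$, both choices have $t\ge1$ and make the last term of (6.8) at most $\Gamma_k/2$. This proves the two bounds. Examples 4 and 5 prove their sharpness. ∎
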